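# Minimax Rates and a Low-Degree Barrier for Estimating Heterogeneous Quantile Treatment Effect Curves in $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators of the heterogeneous quantile treatment effect curve are known to be asymptotically Gaussian under conditions that keep the sparsity $s$ below $n^{1/3}$. We study how far this range can be extended in $L_2$ over quantile levels. The model has polynomially many sub-Gaussian covariates and sparse linear quantile functions with three bounded derivatives. Our lower bounds concern a coordinate loading and dimension $p>s^2$. Up to logarithms, the minimax rate is $n^{-1/2}+s/n$, and every estimator that is a sum of terms involving at most $k$ outcomes has worst-case risk at least $(s/n)^{17/18}k^{-2/9}$. Given $s$, convex programs of size $n^{O(k)}$ attain the larger of these two rates for every $k$. Root-$n$ estimation is therefore possible up to $s\approx n^{1/2}$. Our polynomial-size procedure reaches $s\approx n^{8/17}$, and no estimator of polylogarithmic order $k$ improves this exponent.

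## 1 Introduction

### 1.1 Motivation

Let $Q_d(\tau;z)$ be the conditional $\tau$-quantile of the potential outcome under treatment $d\in\{0,1\}$ at covariate value $z\in\mathbb R^p$. Giessing and Wang (2023) estimate the heterogeneous quantile treatment effect (HQTE) curve
$$\alpha(\tau;z)=Q_1(\tau;z)-Q_0(\tau;z),\qquad \tau\in\mathcal T,$$
by adding weighted rank-scores to an $\ell_1$-penalized fit. Their functional central limit theorem requires, among other things, $s^3=o(n)$. For a coefficient in sparse linear regression the root-$n$ boundary is $s\approx\sqrt n$, and convex programming reaches it (Cai and Guo, 2017). One might expect a sharper analysis to give the same conclusion for the HQTE curve.

We show that in $L_2(\mathcal T)$ the statistical boundary is indeed $\sqrt n$. This is the norm that governs integrated effects and Cramér–von Mises statistics. However, a second obstacle appears at $n^{8/17}$. The conditional density enters the bias correction, and its dependence on covariates and quantile levels forms a matrix. A faint rank-one signal in this matrix can move the entire curve, and finding it resembles sparse principal component analysis.

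### 1.2 Contribution and outline of the paper

For an integer $k\ge1$ put
$$r_k=\max\left\{\Big(\frac sn\Big)^{17/18}k^{-2/9},\ \frac sn\right\}.$$
We work under the conditions of Section 4.1, with $p$ polynomial in $n$ and $s/n$ polynomially small.

- *Lower bound.* If $p>s^2$ and $z=(1,0,\dots,0)'$, every estimator of order $k$ in the outcomes has worst-case $L_2$-risk at least a constant times $n^{-1/2}+r_k/\log^2n$. The estimator may depend arbitrarily on the design. The case $k=n$ covers all estimators (Theorem 1).
- *Methodology.* We calibrate the density estimates jointly over quantile levels through a matrix inequality. Given $s$, this requires convex programs of size $n^{O(k)}$ (Section 3).
- *Upper bound.* The resulting estimator attains $n^{-1/2}+r_k$ up to logarithms. When the second term is negligible, and under dual sparsity and convergence of the covariance function, it has the Gaussian limit of Giessing and Wang in $L_2(\mathcal T)$ (Theorem 2).

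The lower bound is unconditional for the stated class of estimators. Reading it as a bound on running time relies on the low-degree heuristic, which we do not prove. All proofs are in the Supplementary Materials.

### 1.3 Prior and related work

Belloni, Chernozhukov and Kato (2019) treat quantile regression coefficients under conditions that also imply $s^3=o(n)$. Sun and Xia (2025) allow general loadings and establish minimax optimality of their HQTE inference in a very sparse regime. Their remainder is $s^{7/6}n^{-5/6}$ up to logarithms, which is negligible for $s\ll n^{2/7}$. These results hold uniformly in $\tau$, whereas our upper bounds are in $L_2$. Jacobson, Ham and Sherwood (2026) obtain process-level inference under a minimum signal condition, which we do not impose.

The closest computational result is that of Xie and Huang (2026). They prove low-degree bounds for linear functionals with general loadings in linear regression when $s\gg\sqrt n/\log p$. Our barrier occurs below $\sqrt n$, for a loading with one nonzero entry, in a randomized experiment.

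Several of our tools are borrowed. For the low-degree method see Hopkins (2018) and Kunisky, Wein and Bandeira (2019). Brennan et al. (2021) count degree by observations, and Schramm and Wein (2022) treat estimation. The relaxation of sparse eigenvalues in Step 3 below follows ideas of Berthet and Rigollet (2013) and Ding et al. (2021). Our weights modify those of Giessing and Wang (2023) and Javanmard and Montanari (2014), and the kernel matrix is that of Powell (1991). The dyadic argument in the proof of Theorem 2 is modelled on the Rademacher–Menshov inequality.

## 2 Causal framework and classes of estimators

We observe $n$ independent copies of $(Y,D,X)$, where $Y=DY_1+(1-D)Y_0$ and $(Y_0,Y_1)$ is independent of $D$ given $X$. Fix a compact interval $\mathcal U\subset(0,1)$ and an interval $\mathcal T=[t_0,t_0+\Lambda]$, $\Lambda>0$, in its interior. Write $\|\cdot\|_{\mathcal T}$ for the norm of $L_2(\mathcal T)$. We assume $\|z\|_2\le1$ and suppress $z$ in $\alpha$.

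**Definition 1 (Order of an estimator).** An estimator has *order $k$* if
$$\hat\alpha(\tau)=\sum_{J\subseteq\{1,\dots,n\},\ |J|\le k}\Phi_J\big(\tau;\ (X_i,D_i)_{i\le n},\ (Y_i)_{i\in J}\big),$$
where the kernels $\Phi_J$ are measurable and integrable given $(X_i,D_i)_{i\le n}$.

The kernels are otherwise unrestricted. Given a pilot fit from an independent sample, a rank-score estimator has order one, however its weights are computed from the pilot and the design. Adding $U$-statistic corrections of order $k$, as in Robins et al. (2008), gives an estimator of order $k$.

## 3 Methodology

Throughout, let $\ell=\log n$, $\varrho=\sqrt{s/n}$, $\|u\|_{(s)}=\max\{\|u\|_2,\|u\|_1/\sqrt s\}$, and
$$\bar k=k\wedge\lceil\varrho^{-1/2}\rceil,\qquad m=\big\lceil(\bar k/\varrho^4)^{1/9}\big\rceil,\qquad h=\Lambda/m,\qquad t_j=t_0+jh\quad(0\le j\le m).$$
These choices give
$$\varrho^{1/2}\lesssim h\lesssim\varrho^{4/9},\qquad \bar k\lesssim m\lesssim n^{1/4},\qquad h^4\asymp\varrho^2\sqrt{m/\bar k},\qquad \varrho h^2\asymp r_k. \tag{1}$$

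### 3.1 The jointly calibrated rank-score procedure

Treat each arm $d$ separately. Set aside two pilot samples of size $\lfloor n/\ell\rfloor$, with empirical means $\mathbb P_1$ and $\mathbb P_2$. Index the remaining observations of the arm by $i=1,\dots,N$, and put $\hat\Sigma=N^{-1}\sum_iX_iX_i'$. If any step fails, return zero.

**Step 1.** With $\rho_a$ the check loss, compute
$$\tilde\theta(a)\in\arg\min_\theta\ \mathbb P_1\rho_a(Y-X'\theta)+\ell^2n^{-1/2}\|\theta\|_1 .$$
For $a<b$ and $R=Y-X'\tilde\theta(a)$, estimate the increment of the coefficient curve by
$$\hat\delta(a,b)\in\arg\min_\delta\ \mathbb P_2\big[(X'\delta-R)_+-(\mathbf 1\{R\le0\}+b-a)X'\delta\big]+\ell^2\sqrt{\tfrac{b-a}n}\,\|\delta\|_1,$$
and set $\hat\delta(a,a)=0$. For $\tau\in\mathcal T$, let $\tau_l$ be the largest point of $t_0+\Lambda2^{-l}\{0,\dots,2^l-1\}$ not exceeding $\tau$. With $\bar l=\lceil\log_2\varrho^{-3/2}\rceil$, define
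$$\hat\theta(\tau)=\tilde\theta(t_0)+\sum_{l=1}^{\bar l}\hat\delta(\tau_{l-1},\tau_l),\qquad \tilde b_j=\frac{\tilde\theta(t_j+h)-\tilde\theta(t_j-h)}{2h}.$$

**Step 2.** Choose weights minimizing $\sum_{i,j}w_{ij}^2(X_i'\tilde b_j)^2$ subject to
$$\Big\|z-\frac1N\sum_iw_{ij}X_i\Big\|_\infty\le\frac{\ell}{\sqrt n},\qquad|w_{ij}|\le\ell,\qquad|w_{ij}-w_{i,j-1}|\le\ell h .$$

**Step 3.** Independently for each $i$, let $(A_i,B_i)$ equal $(\ell,0)$ with probability $1/\ell$ and $(0,\ell/(\ell-1))$ otherwise. Put $\kappa_{ij}=(2h)^{-1}\mathbf 1\{|Y_i-X_i'\hat\theta(t_j)|\le h\}$. Find vectors $b_j$, scalars $\eta_{ij}$ and a symmetric matrix $W$ such that, with
$$g_j=\frac1N\sum_iA_iw_{ij}X_i\,(\kappa_{ij}X_i'b_j-\eta_{ij}),$$
we have
$$h\sum_jg_jg_j'\preceq\frac{\ell^6m}{n}(I+\hat\Sigma)+W,\qquad\max_{|S|\le2\bar k}\|W_{SS}\|_{op}\le\frac{\ell^6\sqrt{m\bar k}}n, \tag{2}$$
$$\|b_j-\tilde b_j\|_{(s)}\le\ell^6\varrho^{1/2},\qquad|\eta_{ij}-1|\le\ell^6h^2. \tag{3}$$
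This step does not use the outcomes with $B_i\ne0$.

**Step 4.** Let $w_i(\tau)$ and $b(\tau)$ interpolate $w_{ij}$ and $b_j$ linearly between the $t_j$. Set
$$\hat Q_d(\tau)=z'\hat\theta(\tau)+\frac1N\sum_iB_iw_i(\tau)\,X_i'b(\tau)\,\big(\tau-\mathbf 1\{Y_i\le X_i'\hat\theta(\tau)\}\big),$$
and $\hat\alpha_k=\hat Q_1-\hat Q_0$.

Steps 1 and 2 consist of polynomially many linear and quadratic programs. By Schur complements, Step 3 is a semidefinite program of size $p^{O(\bar k)}n^{O(1)}$.

### 3.2 Heuristic explanation of the exponent

The leading bias of a rank-score estimator has the form $\Delta(\tau)'\Gamma(\tau)$. Here $\Delta$ is the pilot error, of size $\varrho$, and $\Gamma$ is the imbalance caused by estimating the density. Step 1 writes $\Delta$ as a short sum of step functions with small, approximately sparse values. It then suffices to control $\|u'\Gamma\|_{\mathcal T}$ over sparse unit vectors $u$ that do not vary with $\tau$.

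This quantity is a sparse operator norm of a matrix with about $m$ columns. Its noise level is about $\varrho$, but inspecting $k$ rows at a time certifies only $\varrho(m/k)^{1/4}$. Balancing the latter against the smoothing bias $m^{-2}$ gives (1).

For the lower bound, consider $Y_1=V+\beta(V)G$, where $G$ is a sparse combination of covariates. If the marginal law of $Y_1$ is held fixed, its quantile function at $G=0$ moves by about $\beta\dot\beta$. We give $\beta$ a height near $\varrho$ and superimpose $m$ small oscillations with random signs. The signs and the support of $G$ form the hidden rank-one matrix.

## 4 Theoretical analysis

### 4.1 Regularity conditions

Fix positive constants $c_0,C_0,K$ and assume $1\le s\le n^{1-c_0}$ and $s<p\le n^{C_0}$. Let $\mathcal P$ be the class of laws satisfying Conditions 1–3 for both arms and all $x$ in the support of $X$.

**Condition 1 (Predictors).** For unit vectors $u$, $\|X'u\|_{\psi_2}\le K$ and $\mathbb E[(X'u)^2\mathbf 1\{D=d\}]\ge1/K$.

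**Condition 2 (Sparse and smooth quantiles).** On $\mathcal U$, $Q_d(\tau;x)=x'\theta_d(\tau)$, where $\theta_d$ is three times differentiable and $\|\theta_d(\tau)\|_0\le s+1$. Moreover, $1/K\le\partial_\tau Q_d\le K$ and $|\partial_\tau^2Q_d|\vee|\partial_\tau^3Q_d|\le K$.

**Condition 3 (Density).** The density of $Y_d$ given $X=x$ is bounded by $K$ and $K$-Lipschitz.

These are the design and smoothness conditions of Giessing and Wang with fixed constants. Put $f_d(\tau;x)=1/\partial_\tau Q_d(\tau;x)$ and
$$v_d(\tau)=\mathbb E\big[f_d^2(\tau;X)XX'\mathbf 1\{D=d\}\big]^{-1}z .$$
Up to a factor $-2$, this is their population dual solution. We use its sparsity only to identify the limit law.

**Condition 4 (Approximately sparse dual).** There are vectors $\tilde v_d(\tau)$ with $\|\tilde v_d(\tau)-v_d(\tau)\|_2=o(1)$ and $\|\tilde v_d(\tau)\|_0=o(n/\log^2n)$, uniformly in $d$ and $\tau\in\mathcal T$.

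### 4.2 Lower bounds

**Theorem 1 (Lower bound at every order).** *Let $z=(1,0,\dots,0)'$ and $p>s^2$, and let $K$ be sufficiently large, depending on $\mathcal U$. There are constants $c,C_1>0$ such that the following hold for all large $n$ and all $1\le k\le n$.*

*(i) Every estimator of order $k$ satisfies*
$$\sup_{P\in\mathcal P}\big(\mathbb E_P\|\hat\alpha-\alpha\|_{\mathcal T}^2\big)^{1/2}\ge c\Big(n^{-1/2}+\frac{r_k}{\log^2n}\Big).$$

*(ii) The same bound holds if the kernels also depend on pilot paths $\{\check\theta_d(\tau):\tau\in\mathcal U,\ d=0,1\}$. Here $\check\theta_d(\tau)$ is the least-norm minimizer of $\sum_{i:D_i=d}\rho_\tau(Y_i-X_i'\theta)+\lambda\|\theta\|_1$ on an independent sample of size $n$, and $\lambda\ge C_1\sqrt{n\log n}$ is deterministic.*

*(iii) Every estimator satisfies*
$$\sup_{P\in\mathcal P}P\Big\{\|\hat\alpha-\alpha\|_{\mathcal T}\ge c\Big(n^{-1/2}+\frac{s}{n\log^2n}\Big)\Big\}\ge\frac13 .$$

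*The suprema may be restricted to laws in which $D$ is an independent fair coin, the covariates take values in $\{-1,1\}$, and $\|v_d(\tau)\|_0\le s+1$.*

Part (ii) applies to the sample-split version of the estimator of Giessing and Wang, for any bandwidth and any balancing tolerance computed from the pilot and the design. It also applies to corrections of that estimator of order $k$.

### 4.3 Upper bounds and weak convergence

**Theorem 2 (Rate and limit law).** *Let $k=k_n\ge1$. There is an absolute constant $C_2$ for which the following hold.*

*(i) Uniformly over $\mathcal P$ and $\|z\|_2\le1$,*
$$\|\hat\alpha_k-\alpha\|_{\mathcal T}=O_P\big(n^{-1/2}+r_k\log^{C_2}n\big).$$

*(ii) Consider a sequence of laws in $\mathcal P$ satisfying Condition 4, and suppose that $r_k\log^{C_2}n=o(n^{-1/2})$. Then, in $L_2(\mathcal T)$,*
$$\hat Q_d(\tau)-Q_d(\tau;z)=\frac1n\sum_{i:D_i=d}f_d(\tau;X_i)X_i'v_d(\tau)\big(\tau-\mathbf 1\{Y_i\le Q_d(\tau;X_i)\}\big)+o_P(n^{-1/2}). \tag{4}$$
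*If, in addition,*
$$(\tau\wedge\tilde\tau-\tau\tilde\tau)\sum_dv_d(\tau)'\,\mathbb E\big[f_d(\tau;X)f_d(\tilde\tau;X)XX'\mathbf 1\{D=d\}\big]\,v_d(\tilde\tau)$$
*converges pointwise, then $\sqrt n(\hat\alpha_k-\alpha)$ converges weakly in $L_2(\mathcal T)$ to the centered Gaussian process with the limiting covariance.*

Comparing $r_k$ with $n^{-1/2}$ gives the following boundary.

**Corollary 1 (The root-$n$ boundary).** *In the setting of Theorem 1, let $s\asymp n^a$ and $k=n^{b+o(1)}$, and put*
$$a^*(b)=\min\Big\{\frac{8+4b}{17},\ \frac12\Big\}.$$
*If $a<a^*(b)$, then $\hat\alpha_k$ is root-$n$ consistent in $L_2(\mathcal T)$, uniformly over $\mathcal P$. If $a>a^*(b)$, the worst-case risk of every estimator of order $k$ exceeds $n^{-1/2}$ by a power of $n$.*

**Example 1.** Let $s\asymp\sqrt n$ and ignore logarithms. The minimax rate is $n^{-1/2}$, and $\hat\alpha_k$ attains it with $k\asymp n^{1/8}$. No estimator of polynomially smaller order does so. For polylogarithmic order the lower bound is $n^{-17/36}$, which the polynomial-size procedure $\hat\alpha_1$ attains.

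## 5 Discussion

In $L_2(\mathcal T)$, the limit theorem for the HQTE curve extends to every sparsity exponent below $1/2$, and root-$n$ estimation fails above it. Between $8/17$ and $1/2$, an estimator in the sense of Definition 1 needs an order that grows as a power of $n$.

Three limitations remain. First, $\hat\alpha_k$ is not itself of order $k$. The theorems match order against the logarithm of program size, and a reduction from a standard hard problem would strengthen this evidence for a computational gap. Second, our lower bounds imply bounds in the supremum norm, but we do not claim that they are sharp there. Third, the procedure uses $s$, and the least favourable covariate laws are slight truncations of the uniform law on the cube. Adaptation to $s$ and exactly known designs are not covered.

# Supplementary Materials

## A Notation and auxiliary results

Constants may depend on $c_0,C_0,K,\mathcal U,\mathcal T$, and $n$ is large. The symbol $\lessapprox$ also hides an absolute power of $\ell$. "With high probability" (w.h.p.) means with probability $1-O(n^{-C})$ for any prescribed $C$. Dots denote derivatives. Besides the inequalities of Hoeffding and Bernstein, we use three facts.

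**(F1)** (Ledoux and Talagrand, 1991, Theorem 4.12.) Let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $\epsilon_i$ be independent signs. For $q\ge1$, the $L_q$-norm of $\sup_{\|u\|_1\le B}|\sum_i\epsilon_i\varphi_i(x_i'u)|$ is at most $2B$ times that of $\|\sum_i\epsilon_ix_i\|_\infty$.

**(F2)** (Talagrand, 1996.) Let $U_i$ be independent centered vectors with $\|U_i\|_2\le B$. Put $R=\|\sum_iU_i\|_2$ and $v=\|\sum_i\mathbb EU_iU_i'\|_{op}+B\,\mathbb ER$. Then, for an absolute constant $C$,
$$\mathbb P\{|R-\mathbb ER|>C(\sqrt{vt}+Bt)\}\le Ce^{-t}.$$

**(F3)** For symmetric $W$ and an integer $q\ge1$,
$$|u'Wu|\le\big(\|u\|_2+\|u\|_1/\sqrt q\big)^2\max_{|S|\le2q}\|W_{SS}\|_{op}.$$
To see this, split $u$ into blocks of $q$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt q$.

## B Proofs of Section 4.2

### B.1 The least favourable family

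Put $\mu=\varrho/\ell$, $\sigma=h^2/\ell$, $T=3\sqrt\ell$ and $\epsilon=T\mu/h$. By (1),
$$\mu\lesssim\sigma,\qquad\sigma h=o(\mu),\qquad T^2\sigma=9h^2,\qquad T\sigma\lesssim\epsilon\lesssim n^{-c_0/4}.$$

Fix a smooth function $\psi_0$ that equals one on $\mathcal T$ and is supported in a compact interval $\mathcal I$ interior to $\mathcal U$. Fix $\psi\in C_c^\infty(0,1)$ with $\int\dot\psi^2=1$. For $\xi\in\{-1,1\}^m$ define
$$\beta_\xi(y)=\mu\psi_0(y)+\sigma h\sum_{j=1}^m\xi_j\,\psi\big((y-t_{j-1})/h\big).$$
Let $F_0$ be a distribution function with a bounded Lipschitz density and $F_0(y)=y$ on $\mathcal U$.

Let $Z$ be uniform on $\{-1,1\}^{p-1}$, and fix $s$ disjoint blocks of $s$ coordinates. For a set $S$ containing one coordinate from each block, put $G_S=s^{-1/2}\sum_{\nu\in S}Z_\nu$. Then $\pi:=\mathbb P\{|G_S|\le T\}\ge1-n^{-4}$. Let $\bar G$ have the law of $G_S$ given $|G_S|\le T$. It is symmetric, and $\mathbb E\bar G^2\to1$.

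The first lemma removes almost all information about $\xi$ from the marginal law of the outcome.

**Lemma 1 (Matching the marginal).** *For each $\xi$ there is a distribution function $F_\xi=F_0+\phi$, with $\phi$ smooth and supported in $\mathcal I$, such that the following hold uniformly.*

*(a) $\phi=-\mathbb E[\bar G^2]\beta_\xi\dot\beta_\xi+o(\mu\sigma)$, and $\|\phi^{(a)}\|_\infty\lesssim\mu h^{2-a}$ for $0\le a\le3$.*

*(b) Let $V\sim F_\xi$ and $|g|\le T$. The density $p_\xi(\cdot\mid g)$ of $V+g\beta_\xi(V)$ equals $\dot F_0$ outside $\mathcal I$. For $y\in\mathcal I$,*
$$p_\xi(y\mid g)=1-g\dot\beta_\xi(y)+O(\mu h),\qquad|\mathbb Ep_\xi(y\mid\bar G)-1|\le n^{-2}.$$

**Proof.** Write $\beta=\beta_\xi$ and $|\varphi|_r=\max_{0\le a\le r}h^a\|\varphi^{(a)}\|_\infty$. For each fixed $r$, $|\beta|_r\lesssim\mu$ and $|\dot\beta|_r\lesssim\sigma$.

The map $y\mapsto y+g\beta(y)$ is an increasing diffeomorphism that equals the identity outside $\mathcal I$. Write its inverse as $\mathrm{id}+\gamma_g$. After both axes are rescaled by $h$, the map is within $O(\epsilon)$ of the identity in $C^r$, and so is its inverse. Hence $|\gamma_g|_r\lesssim T\mu$. For smooth $\varphi$, the identity
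$$\varphi\circ(\mathrm{id}+\gamma_g)-\varphi=\gamma_g\int_0^1\dot\varphi\circ(\mathrm{id}+t\gamma_g)\,dt$$
then gives
$$|\varphi\circ(\mathrm{id}+\gamma_g)-\varphi|_r\lesssim T\mu|\dot\varphi|_r\le\epsilon|\varphi|_{r+1}. \tag{5}$$
Since $\gamma_g=-g\,\beta\circ(\mathrm{id}+\gamma_g)$, inequality (5) and Taylor's formula yield
$$|\gamma_g+g\beta|_r\lesssim T^2\mu\sigma\asymp\mu h^2,\qquad\gamma_g=-g\beta+g^2\beta\dot\beta+O(T^2\epsilon\mu\sigma). \tag{6}$$

Define $\mathcal A\varphi(y)=\varphi(y)-\mathbb E\varphi(y+\gamma_{\bar G}(y))$ and $\phi_a=\mathcal A^aF_0$ for $a\ge1$. Each $\phi_a$ is smooth and supported in $\mathcal I$. By (6) and $\mathbb E\bar G=0$,
$$\phi_1=-\mathbb E\gamma_{\bar G}=-\mathbb E[\bar G^2]\beta\dot\beta+o(\mu\sigma),\qquad|\phi_1|_r\lesssim\mu h^2 .$$
By (5), $|\phi_a|_r\lesssim\epsilon^{a-1}\mu h^2$ for fixed $a$ and $r$.

Choose a constant $a_0$ with $\epsilon^{a_0}\le n^{-2}$, and put $\phi=\sum_{a=1}^{a_0}\phi_a$. Then (a) holds, and $F_\xi$ is a distribution function because $\|\dot\phi\|_\infty\to0$.

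On $\mathcal I$ we have $p_\xi(y\mid g)=\{1+\dot\phi(y+\gamma_g(y))\}\{1+\dot\gamma_g(y)\}$. With (6), this gives the expansion in (b). Finally,
$$\mathbb EF_\xi\circ(\mathrm{id}+\gamma_{\bar G})=F_\xi-\mathcal AF_\xi=F_0-\phi_{a_0+1},$$
and $\|\dot\phi_{a_0+1}\|_\infty\le n^{-2}$. ∎

Let $X=(1,Z')'$. Under $P_0$, the variables $Z,D,Y_0,Y_1$ are independent, $D$ is a fair coin, and both potential outcomes have law $F_0$. Thus $\alpha=0$.

For $\vartheta=(S,\xi)$, define $P_\vartheta$ by conditioning $Z$ on $|G_S|\le T$ and replacing $Y_1$ by $V+\beta_\xi(V)G_S$, with an independent $V\sim F_\xi$. Let $\Pi$ be the uniform distribution on these $\vartheta$.

**Lemma 2 (Admissibility and separation).** *The laws $P_0$ and $P_\vartheta$ belong to the subclass of $\mathcal P$ described in Theorem 1. Their HQTE curves satisfy $r:=\min_\vartheta\|\alpha_\vartheta\|_{\mathcal T}\gtrsim r_k/\ell^2$.*

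**Proof.** Conditioning removes an event of probability at most $n^{-4}$. It therefore preserves sub-Gaussianity and, by Cauchy–Schwarz, the lower bound on second moments. On $\mathcal U$,
$$Q_0(\tau;X)=\tau,\qquad Q_1(\tau;X)=F_\xi^{-1}(\tau)+\beta_\xi\big(F_\xi^{-1}(\tau)\big)G_S .$$
The first three derivatives of $\phi$ are $O(\mu/h)=o(1)$. Those of $g\beta_\xi$ are $O(T\sigma/h^2)=o(1)$ for $|g|\le T$. Conditions 2 and 3 follow. Coordinates outside $S$ are independent signs, so $v_d$ is supported on $S$ and the intercept.

By Lemma 1(a),
$$\alpha_\vartheta=F_\xi^{-1}-\mathrm{id}=-\phi+O(\mu^2h^3)=\mathbb E[\bar G^2]\beta_\xi\dot\beta_\xi+o(\mu\sigma).$$
On $\mathcal T$, $\beta_\xi=\mu(1+o(1))$ and $\|\dot\beta_\xi\|_{\mathcal T}^2=\Lambda\sigma^2$. Hence $r\asymp\mu\sigma\asymp r_k/\ell^2$. ∎

### B.2 The truncated likelihood ratio

Put $\iota_\vartheta=\mathbf 1\{|G_S|\le T\}$ and $u_\vartheta=\iota_\vartheta D\,\mathbf 1\{Y\in\mathcal I\}\{p_\xi(Y\mid G_S)-1\}$. The likelihood ratio of one observation is $(\iota_\vartheta+u_\vartheta)/\pi$, and $\mathbb E_0[u_\vartheta\mid X,D]=0$. Define
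$$L_\vartheta^k=\pi^{-n}\sum_{|J|\le k}\ \prod_{i\in J}u_{\vartheta,i}\prod_{i\notin J}\iota_{\vartheta,i}.$$

**Lemma 3.** *Uniformly in $k\le n$, $\iint|\mathbb E_0L_\vartheta^kL_{\tilde\vartheta}^k|\,d\Pi(\vartheta)\,d\Pi(\tilde\vartheta)\le1+o(1)$.*

**Proof.** Terms with different $J$ are orthogonal. With $\chi=\mathbb E_0u_\vartheta u_{\tilde\vartheta}$, it follows that
$$|\mathbb E_0L_\vartheta^kL_{\tilde\vartheta}^k|\le\pi^{-2n}\sum_{a=0}^k\frac{(n|\chi|)^a}{a!}. \tag{7}$$

Let $M=|S\cap\tilde S|$. The Walsh coefficients of a function of $G_S$ depend only on their degree. For $a\ge1$, a fraction $\binom Ma/\binom sa\le M/s$ of the $a$-subsets of $S$ lie in $\tilde S$. By Cauchy–Schwarz, any functions $R,\tilde R$ therefore satisfy
$$|\mathrm{Cov}_0(R(G_S),\tilde R(G_{\tilde S}))|\le\frac Ms\,\|R(G_S)\|_{L_2}\|\tilde R(G_{\tilde S})\|_{L_2}. \tag{8}$$

For $y\in\mathcal I$ write
$$\iota_\vartheta\{p_\xi(y\mid G_S)-1\}=-G_S\dot\beta_\xi(y)+R_{\xi,y}(G_S).$$
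Lemma 1(b) gives $|\mathbb E_0R_{\xi,y}|\le n^{-2}$ and $\|R_{\xi,y}\|_{L_2}\lesssim\mu h+\sigma/n\lesssim\mu h$. Also,
$$\int\dot\beta_\xi\dot\beta_{\tilde\xi}=\mu^2\int\dot\psi_0^2+\Lambda\sigma^2\,\xi'\tilde\xi/m .$$
Apply (8), integrate over $y$, and use $\sigma h\le\mu$. This gives
$$|\chi|\lesssim n^{-4}+\frac Ms\Big(\mu^2+\sigma^2\frac{|\xi'\tilde\xi|}m\Big).$$
By (1), $n|\chi|\le(1+M)\Xi$, where $\Xi=C\ell^{-2}\big(1+|\xi'\tilde\xi|/\sqrt{m\bar k}\big)$.

For $1\le a\le k$ we have $\|\Xi\|_{L_a}\lesssim\ell^{-2}$. If $k=\bar k$, this is Khinchine's inequality. Otherwise $m\lesssim\bar k$, and the bound holds pointwise. The overlap $M$ is Binomial$(s,1/s)$ and independent of $\Xi$, and $\mathbb E(1+M)^a/a!\le\mathbb Ee^{1+M}\le e^e$. The average of (7) is thus at most $\pi^{-2n}(1+O(\ell^{-2}))=1+o(1)$. ∎

### B.3 Proof of Theorem 1

In each part, the term $n^{-1/2}$ follows from Le Cam's two-point bound. Take uniform signs as covariates, $Y_0\sim N(0,1)$, and $Y_1\sim N(t,1)$ with $t\in\{0,c'n^{-1/2}\}$ for a small constant $c'$. It remains to prove the second term.

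**Proof of (i).** Let $\mathcal R_0$ and $\mathcal R_\vartheta$ be the root mean squared risks under $P_0$ and $P_\vartheta$. We may assume $\mathcal R_0<\infty$.

Expand the likelihood ratio of the sample. A term with more than $k$ factors $u_{\vartheta,i}$ involves an outcome on which a given kernel $\Phi_J$ does not depend. Integrating over that outcome gives zero. Hence $\mathbb E_\vartheta\hat\alpha=\mathbb E_0[\hat\alpha L_\vartheta^k]$.

Let $\mathcal B=\{\vartheta:\mathcal R_\vartheta\le r/2\}$ and $\bar\alpha_\vartheta=\alpha_\vartheta/\|\alpha_\vartheta\|_{\mathcal T}$. By Cauchy–Schwarz and Lemma 3,
$$\frac r2\,\Pi(\mathcal B)\le\int_{\mathcal B}\langle\mathbb E_\vartheta\hat\alpha,\bar\alpha_\vartheta\rangle\,d\Pi=\mathbb E_0\Big\langle\hat\alpha,\int_{\mathcal B}L_\vartheta^k\bar\alpha_\vartheta\,d\Pi\Big\rangle\le2\mathcal R_0 .$$
Consequently,
$$\mathbf 1\{\mathcal R_0\ge r/8\}+\Pi\{\mathcal R_\vartheta>r/2\}\ge1/2. \tag{9}$$
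Lemma 2 completes the proof of (i).

**Proof of (ii).** We first show that the pilot is nearly uninformative. Under $P_0$ and each $P_\vartheta$, $\mathbb EZ_\nu=0$. Moreover, $\mathbb E[Z_\nu\mathbf 1\{D=d,Y\le y\}]$ vanishes except under $P_\vartheta$ with $d=1$ and $\nu\in S$. In that case, exchangeability within $S$ shows that its absolute value is
$$\tfrac12s^{-1/2}\big|\mathbb E[\bar G\,F_\xi(y+\gamma_{\bar G}(y))]\big|\lesssim s^{-1/2}T\mu\le n^{-1/2}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $\nu$ now give, w.h.p. and for large $C_1$,
$$\sup_{\tau,y,\nu,d}\Big|\sum_{i:D_i=d}Z_{i\nu}(\tau-\mathbf 1\{Y_i\le y\})\Big|\le C\sqrt{n\ell}<\lambda-1 .$$

The intercept-only fit interpolates at most one outcome almost surely. It therefore satisfies the subgradient conditions for the slopes strictly, so every minimizer has zero slopes at every level. Thus the pilot equals w.h.p. a fixed function of $(Y_i,D_i)_{i\le n}$. By Lemma 1(b), its laws under $P_\vartheta$ and $P_0$ are within $o(1)$ in total variation, uniformly in $\vartheta$.

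Apply (9) to the conditional risks given the pilot, and integrate against the law of the pilot under $P_0$. In the second term, change to its law under $P_\vartheta$ at cost $o(1)$. Under $P_0$ or some $P_\vartheta$, the conditional risk is then at least $r/8$ with probability at least $1/5$.

**Proof of (iii).** For $k=n$, Lemma 3 says that the $\chi^2$-divergence of $\int P_\vartheta^n\,d\Pi$ from $P_0^n$ tends to zero. The error probabilities of the test $\mathbf 1\{\|\hat\alpha\|_{\mathcal T}\ge r/2\}$ therefore sum to at least $1-o(1)$. Since $r\gtrsim s/(n\ell^2)$, the claim follows. ∎

## C Proofs of Section 4.3

Condition 1 and Cauchy–Schwarz give $\mathbb P\{D=d\}\gtrsim1$. We condition on the treatments, fix an arm with $N\asymp n$, and drop $d$. Within the arm, $X$ is sub-Gaussian and its second moment matrix has eigenvalues bounded above and below. Since $r_{\bar k}\asymp r_k$, we assume $k=\bar k$. Write $q_i(\tau)=X_i'\dot\theta(\tau)$ and $q_{ij}=q_i(t_j)$.

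### C.1 The pilot estimates and the weights

**Lemma 4 (Levels and increments).** *For fixed $a,b\in\mathcal U$ with $b-a\gtrsim\varrho^{3/2}$, w.h.p.,*
$$\|\tilde\theta(a)-\theta(a)\|_{(s)}\lesssim\ell^2\varrho,\qquad\|\hat\delta(a,b)-\theta(b)+\theta(a)\|_{(s)}\lesssim\ell^2\varrho\sqrt{b-a}.$$

The first bound is of the type proved by Belloni and Chernozhukov (2011). One argument gives both.

**Proof.** For the first bound put
$$\omega=1,\qquad\Delta=0,\qquad\varepsilon=Y-Q(a;X),\qquad\zeta=\mathbf 1\{\varepsilon\le0\}-a .$$
For the second, condition on the first pilot sample and put $\omega=b-a$, $\Delta=\tilde\theta(a)-\theta(a)$, and
$$\varepsilon=Y-Q(b;X)-X'\Delta,\qquad\zeta=\mathbf 1\{Q(a;X)<Y-X'\Delta\le Q(b;X)\}-\omega .$$

In both cases the penalty is $\lambda=\ell^2\sqrt{\omega/n}$ and the target is $(2s+2)$-sparse. Moving from the target by $u$ changes the loss by $\zeta X'u+H(X'u)$, where
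$$H(t)=\int_0^t\big(\mathbf 1\{\varepsilon\le y\}-\mathbf 1\{\varepsilon\le0\}\big)\,dy\ge0 .$$
Conditions 2 and 3 give $|\zeta|\le1$, $\mathbb E[\zeta^2\mid X]\lesssim\omega$ and $|\mathbb E[\zeta\mid X]|\lesssim\omega|X'\Delta|$. Hence $\|\mathbb E\zeta X\|_2\lesssim\lambda\sqrt s$, where in the second case we use the first bound.

Let $\mathbb P_*$ be the relevant empirical mean. By Bernstein's inequality,
$$\|(\mathbb P_*-\mathbb E)\zeta X\|_\infty\lesssim\ell\sqrt{\omega/n}+\ell^2/n=o(\lambda), \tag{10}$$
both w.h.p. and in $L_q$ for $q\asymp\ell$. The penalized objective therefore changes by at least
$$\mathbb P_*H(X'u)+\tfrac12\lambda\|u\|_1-C\lambda\sqrt s\,\|u\|_2. \tag{11}$$
A nonpositive change forces $\|u\|_1\le2C\sqrt s\|u\|_2$.

Now let $\|u\|_2=t:=C'\lambda\sqrt s$, and note that $t=o(\omega)$. Put $c_1=1/(4K^2)$ and $\bar H=H\mathbf 1\{|\varepsilon|\le c_1\omega\}$. When $|X'\Delta|\le c_1$, the conditional density of $\varepsilon$ is at least $1/(2K)$ on $[-c_1\omega,c_1\omega]$. In that case
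$$\mathbb E[\bar H(X'u)\mid X]\ge(|X'u|\wedge c_1\omega)^2/(4K).$$
Since $\mathbb P\{|X'\Delta|>c_1\}\to0$, the Paley–Zygmund inequality gives $\mathbb E\bar H(X'u)\gtrsim t^2$.

Bound (10) also holds with $\zeta$ replaced by an independent sign times $\mathbf 1\{|\varepsilon|\le c_1\omega\}$. Symmetrization, (F1) and Markov's inequality then give, w.h.p.,
$$\sup_{\|u\|_1\le2C\sqrt s\,t}|(\mathbb P_*-\mathbb E)\bar H(X'u)|\le\lambda\sqrt s\,t .$$
For large $C'$, (11) is thus positive whenever $\|u\|_2=t$. By convexity, minimizers exist and their errors satisfy $\|u\|_2<t$ and $\|u\|_1\le2C\sqrt s\,t$. ∎

Write $\Delta=\hat\theta-\theta=\bar\Delta+\Delta_*$, where $\Delta_*(\tau)=\theta(\tau_{\bar l})-\theta(\tau)$ and $\bar\Delta=\sum_{l=0}^{\bar l}\Delta_l$. Here $\Delta_0$ is the error of $\tilde\theta(t_0)$, and $\Delta_l(\tau)$ is the error of $\hat\delta(\tau_{l-1},\tau_l)$. By Lemma 4 and a union bound, w.h.p.,
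$$\Delta_l\text{ takes at most }2^l\text{ values},\qquad\|\Delta_l(\tau)\|_{(s)}\lesssim\ell^2\varrho\,2^{-l/2}. \tag{12}$$
Condition 2 gives $|X_i'\Delta_*|\vee\|\Delta_*\|_{(s)}\lesssim\varrho^{3/2}$. The vector $\dot\theta(t_j)$ is $(2s+2)$-sparse, as a limit of such vectors. Taylor's formula and Lemma 4 therefore give
$$\|\tilde b_j-\dot\theta(t_j)\|_{(s)}\lesssim\ell^2\varrho/h+h^2\lesssim\ell^2\varrho^{1/2}. \tag{13}$$

The main sample is independent of the pilots, and $\bar\Delta$ takes $O(n)$ values. Sub-Gaussian tail bounds give, w.h.p.,
$$\max_i\|X_i\|_\infty\lesssim\sqrt\ell,\qquad\sup_{i,\tau}|X_i'\Delta(\tau)|\lesssim\ell^3\varrho,\qquad\max_{i,j}|X_i'\tilde b_j/q_{ij}-1|=o(1). \tag{14}$$
Bernstein's inequality on nets bounds the $2(s\vee k)$-sparse eigenvalues of $\hat\Sigma$ by a constant w.h.p. By (F3),
$$u'\hat\Sigma u\lesssim\|u\|_{(s)}^2\quad\text{for all }u. \tag{15}$$

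Put $v(\tau)=\mathbb P\{D=d\}v_d(\tau)$ and $w_i^*(\tau)=X_i'v(\tau)/q_i^2(\tau)$. The curve $v$ is bounded and Lipschitz in Euclidean norm, and $\mathbb E[w_i^*(\tau)X_i]=z$. By sub-Gaussian tails and Bernstein's inequality, $w_{ij}^*=w_i^*(t_j)$ is feasible in Step 2 w.h.p. Optimality and (14) yield
$$\frac hN\sum_{i,j}w_{ij}^2q_{ij}^2\le(1+o(1))\frac hN\sum_{i,j}w_{ij}^{*2}q_{ij}^2\lesssim1. \tag{16}$$
We work on the event where (12)–(16) hold. It depends only on the pilots and the covariates.

### C.2 The calibration program

Let $e_j=b_j-\dot\theta(t_j)$ and $M_j=N^{-1}\sum_iA_iw_{ij}\kappa_{ij}X_iX_i'$.

**Lemma 5 (Joint calibration).** *W.h.p. Step 3 is feasible, and every solution satisfies $\|e_j\|_{(s)}\lessapprox\varrho^{1/2}$ and*
$$h\sum_j(u'M_je_j)^2\lessapprox(h^4+m/n)\,\|u\|_{(s)}^2\quad\text{for all }u .$$

**Proof.** Condition also on the labels $(A_i,B_i)$, and put $\bar\kappa_{ij}=\mathbb E\kappa_{ij}$. By Condition 2, the conditional density has a bounded second derivative in a fixed neighbourhood of $Q(t_j;X_i)$. Hence (14) gives
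$$|q_{ij}\bar\kappa_{ij}-1|\lesssim\ell^3\varrho+h^2\lesssim\ell^3h^2. \tag{17}$$

**Feasibility.** Take $b_j^*=\dot\theta(t_j)$ and $\eta_{ij}^*=q_{ij}\bar\kappa_{ij}$. They satisfy (3) by (13) and (17). Let $g_j^*$ be the corresponding vectors, and let $W^*$ be $h\sum_jg_j^*g_j^{*\prime}$ minus its mean. Define independent centered vectors
$$V_i=\ell^{-2}\sqrt h\,\big(A_iw_{ij}q_{ij}(\kappa_{ij}-\bar\kappa_{ij})\big)_{j=0}^m .$$
Then
$$h\sum_j(u'g_j^*)^2=\ell^4N^{-2}R_u^2,\qquad R_u=\Big\|\sum_i(X_i'u)V_i\Big\|_2 .$$

The points $Q(t_j;X_i)$ are $h/K$-separated, and $\ell^3\varrho=o(h)$. For each $i$, only $O(1)$ of the $\kappa_{ij}$ can therefore be nonzero. Together with $\mathbb E\kappa_{ij}^2\lesssim1/h$, this gives $\|V_i\|_2\lesssim\sqrt m$ and $\|\mathbb EV_iV_i'\|_{op}\lesssim1$. In particular, $\mathbb ER_u^2\lesssim mN\,u'\hat\Sigma u$, which proves the first constraint in (2).

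For the second, fix a $2k$-sparse unit vector $u$ and apply (F2). We have $B\lesssim\sqrt{k\ell m}$ and $\mathbb ER_u\lesssim\sqrt{nm}$. Since $k\lesssim m\lesssim n^{1/4}$, the variance parameter is $O(n)$. It follows that $\mathrm{Var}(R_u)\lesssim n$ and that, for any fixed $C$,
$$|R_u-\mathbb ER_u|\lesssim\sqrt{nk\ell}$$
with probability $1-O(e^{-Ck\ell})$. Thus $|R_u^2-\mathbb ER_u^2|\lesssim n\ell\sqrt{mk}$.

A union of $1/4$-nets of the $2k$-sparse unit spheres has at most $(9p)^{2k}$ points. So, w.h.p., $\|W_{SS}^*\|_{op}\lesssim\ell^5\sqrt{mk}/n$ for all $|S|\le2k$.

**Error of a solution.** The bound on $e_j$ follows from (3) and (13). By (2), (15), (F3) and (1), every feasible point satisfies
$$h\sum_j(u'g_j)^2\lessapprox\Big\{\frac mn+\frac{\sqrt{mk}}n\Big(1+\frac sk\Big)\Big\}\|u\|_{(s)}^2\lesssim\Big(\frac mn+h^4\Big)\|u\|_{(s)}^2 .$$
Finally,
$$M_je_j=g_j-g_j^*+\frac1N\sum_iA_iw_{ij}X_i(\eta_{ij}-\eta_{ij}^*).$$
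By (3) and (15), the inner product of the last term with $u$ is $\lessapprox h^2\|u\|_{(s)}$ in absolute value. ∎

### C.3 Proof of Theorem 2

Let $\lambda_j(\tau)$ be the linear interpolation weights, and put $\hat q_i(\tau)=X_i'b(\tau)$. By Condition 2, Lemma 5 and (15),
$$\hat q_i-q_i=\sum_j\lambda_jX_i'e_j+O(h^2),\qquad\frac1N\sum_i(\hat q_i-q_i)^2\lessapprox\varrho. \tag{18}$$
Let $F_i(\tau)$ be the conditional distribution function of $Y_i$ evaluated at $X_i'\hat\theta(\tau)$. Then $F_i=\tau+X_i'\Delta/q_i+O((X_i'\Delta)^2)$. Up to a remainder that is uniformly $\lessapprox\varrho^2$, we obtain $\hat Q-Q=\mathbf I+\mathbf{II}-\mathbf{III}$, where
$$\mathbf I=\frac1N\sum_iB_iw_i\hat q_i\big(F_i-\mathbf 1\{Y_i\le X_i'\hat\theta\}\big),\qquad\mathbf{II}=\Big(z-\frac1N\sum_iB_iw_iX_i\Big)'\Delta,$$
$$\mathbf{III}=\frac1N\sum_iB_i\frac{w_i}{q_i}(\hat q_i-q_i)X_i'\Delta .$$

**Bound on I.** Put $\zeta_i(\tau)=\tau-\mathbf 1\{Y_i\le Q(\tau;X_i)\}$. Condition on everything except the outcomes with $B_i\ne0$, which fixes $\hat q_i$. By (14) and (18), the difference $\mathbf I-N^{-1}\sum_iB_iw_iq_i\zeta_i$ is centered, with variance $\lessapprox\varrho/n$ at each $\tau$.

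Next condition only on the pilots and the covariates. Using $\mathbb E(B_i-1)^2\lesssim1/\ell$, (16) and Fubini's theorem, we find in $L_2(\mathcal T)$ that
$$\mathbf I=\frac1N\sum_iw_iq_i\zeta_i+o_P(n^{-1/2})=O_P(n^{-1/2}). \tag{19}$$

**Bound on II.** Step 2 and Hoeffding's inequality for the labels give $\|z-N^{-1}\sum_iB_iw_{ij}X_i\|_\infty\lessapprox n^{-1/2}$ w.h.p. Since $\|\Delta\|_1\lessapprox\sqrt s\varrho$, we get $|\mathbf{II}|\lessapprox\varrho^2$.

**Bound on III.** Insert (18) and make three replacements, bounding each error by (14) and (15).

- Dropping the $O(h^2)$ term costs $\lessapprox\varrho h^2$.
- The function $w_i/q_i$ is $O(\ell)$-Lipschitz. Replacing it by $w_{ij}/q_{ij}$ in the $j$th summand costs $\lessapprox h\varrho^{3/2}$.
- Replacing $\Delta$ by $\bar\Delta$ costs $\lessapprox\varrho^2$.

By (1), all three errors are $\lessapprox\varrho h^2$. What remains is
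$$\sum_j\lambda_j\frac1N\sum_iB_i\frac{w_{ij}}{q_{ij}}(X_i'\bar\Delta)(X_i'e_j).$$

We now replace $B_i/q_{ij}$ by $A_i\kappa_{ij}$. Given the pilots and the covariates, the variables $c_{ij}=w_{ij}(B_i/q_{ij}-A_i\kappa_{ij})$ are independent over $i$ and bounded by $O(\ell^2/h)$. By (17), $|\mathbb Ec_{ij}|\lessapprox h^2$, so their means contribute $\lessapprox h^2\varrho^{3/2}$. Hoeffding's inequality gives, w.h.p. for all $j$ and all values of $\bar\Delta$,
$$\Big\|\frac1N\sum_i(c_{ij}-\mathbb Ec_{ij})(X_i'\bar\Delta)X_i\Big\|_\infty\lessapprox\frac{\varrho}{h\sqrt n}.$$
Since $\|e_j\|_1\lessapprox\sqrt{s\varrho}$, the centered parts contribute $\lessapprox\varrho^{5/2}/h\lesssim\varrho^2$.

Thus $\mathbf{III}$ equals $\sum_l\Delta_l'\Gamma$ up to an error $\lessapprox\varrho h^2$, where $\Gamma(\tau)=\sum_j\lambda_j(\tau)M_je_j$. By Jensen's inequality, $\|u'\Gamma\|_{\mathcal T}^2\le h\sum_j(u'M_je_j)^2$ for every constant vector $u$. Summing over the values of $\Delta_l$ and using (12) and Lemma 5, we get
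$$\|\Delta_l'\Gamma\|_{\mathcal T}^2\le\sum_{u\in\Delta_l(\mathcal T)}\|u'\Gamma\|_{\mathcal T}^2\lessapprox2^l\cdot2^{-l}\varrho^2\,(h^4+m/n).$$
There are $O(\ell)$ levels and $m\lesssim\varrho^{-1/2}$. Therefore
$$\|\mathbf{III}\|_{\mathcal T}\lessapprox\varrho h^2+\varrho^{3/4}n^{-1/2}.$$
The last term remains $o(n^{-1/2})$ after multiplication by any fixed power of $\ell$. Since $\varrho h^2\asymp r_k$, part (i) follows.

**Proof of (ii).** Only the leading term in (19) remains. By (16) and $q_{ij}^2w_{ij}^*=X_i'v(t_j)$,
$$\frac hN\sum_{i,j}q_{ij}^2(w_{ij}-w_{ij}^*)^2\le o(1)-\frac{2h}N\sum_{i,j}(w_{ij}-w_{ij}^*)X_i'v(t_j).$$

Split $v$ into the sparse approximation supplied by Condition 4 and a remainder. Both sets of weights are feasible in Step 2, so the sparse part contributes $O(\sup_\tau\|\tilde v_d(\tau)\|_1\,\ell/\sqrt n)=o(1)$. The remainder contributes $o_P(1)$ by Cauchy–Schwarz, (16) and Markov's inequality.

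Since $w_i^*$ is Lipschitz in mean square, it follows that $N^{-1}\sum_i\|w_i-w_i^*\|_{\mathcal T}^2=o_P(1)$. A conditional variance bound lets us replace $w_i$ by $w_i^*$ in (19). Now $N/n\,-\,\mathbb P\{D=d\}\to0$ in probability, and restoring the $o(n)$ pilot observations changes the sum by $o_P(n^{-1/2})$. This proves (4).

Finally, the summands in (4) are centered and have bounded fourth moments, and summands from different arms are uncorrelated. Lyapunov's theorem gives convergence of the finite-dimensional distributions. The normalized sums have mean squared increments $O(|\tau-\tilde\tau|)$. They are therefore approximated in $L_2(\mathcal T)$, in mean square and uniformly in $n$, by their step interpolants on fixed grids. The same is true of the Gaussian limit, and weak convergence follows. ∎
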